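# The Price of Unawareness: Learning Egalitarian Allocations without Sensitive Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ethical bandits protect small consumer segments by learning from sensitive segment labels, which many firms may not collect. We determine how much egalitarian welfare a firm can secure when it never sees a label. The firm has $A$ products and knows that there are at most $K$ segments, each with fixed click rates. Every anonymous consumer responds independently to $m$ products drawn from a common allocation. The *price of unawareness* is the best worst case ratio of optimal egalitarian welfare to the welfare delivered in the long run. It equals $A$ for $m=1$ and exactly $\min\{A,\lceil 2K/m\rceil\}$ for every even $m$. For odd $m\ge3$ we determine it to within an additive 2, and it equals 1 precisely when $m\ge 2K-1$. Two impressions already give every segment, however small, a $1/K$ share of its best click rate in the long run. For $A\ge K$, labels cannot improve this worst case share. Given a lower bound on segment shares and best click rates, an explicit two-impression bandit attains the share with regret $O(\sqrt T\log T)$ over $T$ consumers. None of these guarantees requires the segments to be separated or identifiable.

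**Keywords:** Multiarmed Bandits; Algorithmic Fairness; Egalitarian Welfare; Latent Segments; Consumer Privacy.

## 1 Introduction

A platform that shows every visitor the same mix of products must decide whose tastes that mix serves. Maximizing clicks favors the largest segment. Correcting this bias seems to require knowing who belongs to the smaller ones, and that information is often the most tightly restricted.

Rombach, Li and Liberali (2026) propose a compromise. In their ethical Thompson Sampling, a restricted module uses segment labels to learn preferences, while the allocation ignores the arriving consumer's label. They regard the labels as necessary for finding and correcting disparities, and they list this dependence first among the limitations of their approach. This raises a basic question: what can a firm guarantee to segments that it never observes?

Consider a news site. If each reader sees one article, the site learns only average click rates, and a minority with opposing tastes can be invisible. If each reader sees two, the site also learns which articles are clicked together. This generally does not reveal the segments. We show that it still reveals enough to protect all of them.

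We keep the segments, scaled utilities and egalitarian objective of Rombach et al. We remove the labels and let each visit contain $m$ impressions. Clicks within a visit are independent given the consumer's segment, and the firm knows an upper bound $K$ on the number of segments. No consumer is tracked across visits, and nothing is personalized within a visit.

We make three contributions. First, we find the long run, worst case price of having no labels. With $A$ products and even $m$, it is

$$\min\{A,\lceil 2K/m\rceil\}.$$

The price is $A$ for $m=1$, and we determine it to within 2 for the other odd $m$. The second impression thus removes all dependence on the size of a large catalog. The lower bounds use minorities of vanishing size, which egalitarian welfare counts fully.

Second, we give a guarantee for each population. With $m=2r$, the reciprocal of the worst off segment's long run utility exceeds its full information value by at most $\lfloor (K-1)/r\rfloor$, and it never exceeds $K$. The proof bounds the dimension of what short visits can conceal and then shows that each concealed dimension costs at most one unit of exposure.

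Third, for $m=2$ we give an explicit bandit with $O(\sqrt T\log T)$ regret against the fair share $1/K$. It needs a lower bound on segment shares and best click rates. It also applies when preferences vary from person to person within a $K$-dimensional subspace, and it then protects every sufficiently visible group at once.

Section 2 reviews earlier work. Sections 3 and 4 present the setting and the policies. Section 5 states the results, Section 6 illustrates them, and Section 7 concludes. All proofs are in Web Appendix A.

## 2 Literature Review

### 2.1 Fairness in Bandits

Hossain et al. (2021) maximize Nash welfare over a common distribution on arms. Manupriya et al. (2025) guarantee each agent a fraction of her best reward. In these papers and in Rombach et al. (2026), the learner knows whose reward it observes. Our learner does not. The $1/K$ benchmark is the individual fair share of Bogomolnaia et al. (2005).

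### 2.2 Fairness without Sensitive Data

Hashimoto et al. (2018) protect unlabeled groups through robust optimization of individual losses. In our setting a consumer's expected utility cannot be read from a few clicks. Kallus et al. (2022) bound disparities using proxies and auxiliary data, which we do not have.

Closest in spirit, Ge et al. (2026) show that two pairwise comparisons per voter identify the whole distribution of linear preferences when comparisons can be posed in every direction. Clicks on a finite catalog reveal only moments up to order $m$. We study what can be guaranteed when identification fails.

### 2.3 Learning Latent Segments

It is known that $2K-1$ observations per individual identify a $K$-component mixture and that fewer may not (Rabani et al. 2014; Vandermeulen and Scott 2019). Three suffice for linearly independent components (Anandkumar et al. 2012). The endpoint $m=2K-1$ of our formula reflects this known threshold. Our contribution concerns the shorter visits.

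Kleinberg and Sandler (2008) recover the span of latent preferences from pairs of selections. Kwon et al. (2022) combine this idea with experimental design to maximize expected reward in latent bandits, including unidentifiable ones. Expected reward is a function of the observable moments, whereas egalitarian welfare is not.

We borrow several tools. Maximum volume bases come from Awerbuch and Kleinberg (2008), and Kveton et al. (2017) use determinants to select arms in low rank bandits. Lemma 1 is a consequence of the Kneser theorem of Mirandola and Zémor (2015) and is closely related to the splitting theorem of Lovitz and Petrov (2023). The lower bounds adapt classical quadrature and divided differences.

## 3 Label-Free Allocation Setting

### 3.1 Consumers and Sessions

Fix $K\ge2$ and $A\ge2$. An *instance* is a distribution $\mu=\sum_k\pi_k\delta_{p_k}$ with at most $K$ atoms. Segment $k$ has share $\pi_k>0$ and a nonzero vector $p_k\in[0,1]^A$ of click rates. Write $X$ for the set of these vectors. An allocation $\psi$ is a point of the probability simplex $\Delta_A$. Following Rombach et al., scaled utility and egalitarian welfare are

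$$U(\psi;p)=\frac{\langle\psi,p\rangle}{\|p\|_\infty},\qquad W(\psi;\mu)=\min_{p\in X}U(\psi;p),\qquad W^*(\mu)=\max_{\psi\in\Delta_A}W(\psi;\mu).$$

The firm knows $K$, $A$ and $m$. Period $t$ proceeds as follows.

1. The firm chooses $\psi_t$ from past observations, possibly at random.
2. A consumer arrives with a vector $p\sim\mu$, independently of the past.
3. She is shown $m$ products drawn independently from $\psi_t$.
4. The firm records these products and her clicks, and nothing else.

**Assumption 1 (Conditionally Independent Clicks).** *Given $p$ and the products shown, clicks are independent, and an impression of product $a$ is clicked with probability $p_a$. This also holds when a product is drawn more than once.*

We maintain Assumption 1 throughout. Let $\mathcal M(\mu)$ be the vector of all moments $\mathbb E_\mu[p_{a_1}\cdots p_{a_j}]$ with $1\le j\le m$. The law of a session depends on $\mu$ only through $\mathcal M(\mu)$.

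### 3.2 The Price of Unawareness

**Definition 1 (Price of Unawareness).** *$\Gamma_m(K,A)$ is the infimum of all $\alpha\ge1$ for which some policy satisfies, on every instance,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,W(\psi_t;\mu)\ \ge\ \frac{W^*(\mu)}{\alpha}.$$

With labels and continued exploration, $W^*(\mu)$ is attainable in the long run (Rombach et al. 2026, Theorem 1). Hence $\Gamma_m$ isolates the cost of not having them.

It is convenient to work with unnormalized allocations. Say that $x\in\mathbb R_+^A$ *covers* $y\in\mathbb R^A_+$ if $\langle x,y\rangle\ge\|y\|_\infty$. Let $\tau(Y)$ be the smallest mass $\|x\|_1$ of a vector covering every $y\in Y$. The best utility that one allocation can give to all of $Y$ is then $1/\tau(Y)$. In particular, $\tau(X)=1/W^*(\mu)$.

## 4 Label-Free Bandit Models

### 4.1 The Plausible Segment Policy

For $\sigma\in(0,1]$, let $\mathcal I_\sigma$ be the set of instances in which every segment has $\pi_k\ge\sigma$ and $\|p_k\|_\infty\ge\sigma$. The policy uses a sequence of floors $\sigma_n$, specified in Web Appendix A.4.

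1. In periods $t=1,4,9,\dots$, use the uniform allocation.
2. After $n$ such periods, estimate each moment $\mathbb E[p_{a_1}\cdots p_{a_j}]$ by $A^j$ times the fraction of those sessions whose first $j$ products were $a_1,\dots,a_j$ and were all clicked. Call the result $\widehat{\mathcal M}_n$.
3. In the other periods, maximize $\min_{\mu'}W(\psi;\mu')$ over $\psi$. The minimum runs over all $\mu'\in\mathcal I_{\sigma_n}$ with $\|\mathcal M(\mu')-\widehat{\mathcal M}_n\|_\infty\le n^{-1/3}$. If there is no such $\mu'$, use the uniform allocation.

The policy thus treats every segment that the data cannot rule out as if it were present.

### 4.2 The Co-Click Policy

This policy is for $m=2$. Its inputs are the horizon $T$ and a threshold $\kappa\in(0,1]$. Put $\omega=\kappa/K^2$ and $L=\log(2AT)$.

For each unordered pair $\{a,b\}$, with $a=b$ allowed, let $N_{ab}$ count the past sessions that showed this pair. Let $\widehat M_{ab}$ be the fraction of them with two clicks, or 0 if there are none. For a set $S$ of products, write $\widehat M_S$ for the principal submatrix and define

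$$\varepsilon(S)=\Big(\sum_{a\in S}\sum_{b\in S}\frac{L}{\max\{1,N_{ab}\}}\Big)^{1/2},\qquad \overline\Phi(S)=\det\frac{\widehat M_S+\varepsilon(S)I}{\omega}.$$

In period $t$, choose $S_t$ to maximize $\overline\Phi(S)$ subject to $1\le|S|\le K$, and let $\psi_t$ be uniform on $S_t$. This requires $O(A^K)$ determinants of order at most $K$.

The determinant rewards sets of products that appeal to different people. The policy never estimates who those people are.

## 5 Theoretical Analyses

### 5.1 What Short Sessions Can Conceal

Let $Y_m(\mu)$ be the union of the supports of all instances $\mu'$ with $\mathcal M(\mu')=\mathcal M(\mu)$. These are the segments that unlimited data cannot rule out. The set may be infinite, but the first lemma limits its geometry.

**Lemma 1 (Block Structure).** *Let $r\ge1$ and let $X\subseteq Y\subset\mathbb R^A$ be finite and nonempty. Suppose that every polynomial of degree at most $r$ that vanishes on $X$ also vanishes on $Y$. Let $h$ be the dimension of the space of restrictions to $X$ of polynomials of degree at most $r$. Then $Y$ has a partition into blocks $Y_1,\dots,Y_c$, each meeting $X$, whose affine hulls have dimensions $n_1,\dots,n_c$ satisfying*

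$$c+r\sum_i n_i\le h.$$

The second lemma converts dimension into exposure. Part (a) is the familiar barycentric spanner bound. Part (b) saves one unit when a member of the block is already served, and this saving makes our final formula exact.

**Lemma 2 (Extension of a Cover).** *Let $Y$ be a finite set of nonzero vectors in $\mathbb R_+^A$ whose linear span has dimension at most $n+1$.*

*(a) $\tau(Y)\le n+1$.*

*(b) If $x\ge0$ covers some $p\in Y$, then there is $w\ge0$ with $\|w\|_1\le n$ such that $x+w$ covers all of $Y$.*

For $m\ge2$, set $r=\lfloor m/2\rfloor$ and

$$D_m=\begin{cases}\lfloor (K-1)/r\rfloor,& m\text{ even},\\ \lfloor (K-2)/r\rfloor,& m\text{ odd}.\end{cases}$$

**Proposition 1 (Covering All Plausible Segments).** *For $m\ge2$ and every instance,*

$$\tau(Y_m(\mu))\le\min\{A,\ K,\ \tau(X)+D_m\}.$$

The proofs are in Web Appendices A.1–A.3.

### 5.2 Long Run Guarantees

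Proposition 1 concerns exact moments. The next result shows that its guarantee can be learned. Define

$$G(\mu)=\frac1{\min\{A,\ K,\ 1/W^*(\mu)+D_m\}}.$$

**Theorem 1 (Label-Free Welfare Guarantee).** *Let $m\ge2$. There are floors $\sigma_n$, depending only on $(K,A,m)$, for which the plausible segment policy satisfies, on every instance,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,W(\psi_t;\mu)\ge G(\mu).$$

*If instead the firm knows that $\mu\in\mathcal I_\sigma$ and takes $\sigma_n=\sigma$, then*

$$\mathbb E\sum_{t=1}^T\big(G(\mu)-W(\psi_t;\mu)\big)^+\le CT^{1-\gamma},$$

*where $C,\gamma>0$ depend only on $(K,A,m,\sigma)$.*

Web Appendix A.4 gives the proof. It does not make $C$, $\gamma$ or the floors explicit.

When $A\ge K$ and each segment likes only its own distinct product, $W^*=1/K$. Thus **two anonymous impressions secure the same worst case utility as complete knowledge of the segments.**

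Our main result shows that the ratio implied by Theorem 1 is optimal for every even $m$.

**Theorem 2 (Price of Unawareness).** *For all $K,A\ge2$ and $r\ge1$:*

1. $\Gamma_1(K,A)=A$.
2. $\Gamma_{2r}(K,A)=\min\{A,\lceil K/r\rceil\}$.
3. $\min\{A,\lfloor (K-3)/r\rfloor\}\le\Gamma_{2r+1}(K,A)\le\min\{A,\lceil (K-1)/r\rceil\}$.
4. $\Gamma_m(K,A)=1$ *if and only if* $m\ge2K-1$.

The proof is in Web Appendix A.5. The two bounds in Item 3 differ by at most 2. The lower bounds persist when all click rates are required to lie strictly between 0 and 1.

### 5.3 Finite Sample Guarantee with Two Impressions

For $m=2$ we obtain an explicit rate under a weaker assumption on the population. A *group* is any subpopulation, with share $\pi$ and average click vector $\bar p$. Call it *$\kappa$-visible* if $\pi\|\bar p\|_\infty^2\ge\kappa$. Define the fair share regret

$$R_T=\mathbb E\sum_{t=1}^T\ \sup_{\kappa\text{-visible groups}}\Big(\frac1K-U(\psi_t;\bar p)\Big)^+,$$

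where an empty supremum is 0.

**Theorem 3 (Fair Share Regret).** *Let $m=2$, and let $\mu$ be any distribution on $[0,1]^A$ whose support spans a space of dimension at most $K$. The co-click policy satisfies*

$$R_T\le\frac{12K^3A}{\kappa}\sqrt T\,\log(2AT)+1.$$

*For $K=2$, $A=3$ and $\kappa=1/8$, every policy has $R_T\ge\sqrt T/64$ on some instance, even if it learns from labels.*

Web Appendix A.6 gives the proof. The bound does not depend on how far apart the segments are. It also covers overlapping groups and groups that no one has specified in advance. In a $K$-segment instance, every segment is protected once $\kappa\le\min_k\pi_k\|p_k\|_\infty^2$.

In that case the theorem also controls the click cost. An allocation $\psi$ earns at least $W(\psi;\mu)$ times the clicks of the best common allocation. The dynamic price of fairness of Rombach et al. is therefore at most $1-1/K+R_T/T$. For $A\ge K$, the full information egalitarian rule has the same worst case $1-1/K$, approached when segments like distinct products and one segment dominates traffic.

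## 6 Numerical Illustration

Table 1 evaluates Theorem 2 for the segment counts examined by Rombach et al. For odd $m$ it also uses the fact that $\Gamma_m$ is nonincreasing in $m$.

**Table 1: Price of Unawareness when $A\ge K$**

| $K$ | $m=1$ | 2 | 3 | 4 | 5–6 | 7–8 | $\ge9$ |
|---|---|---|---|---|---|---|---|
| 2 | $A$ | 2 | 1 | 1 | 1 | 1 | 1 |
| 3 | $A$ | 3 | 2 | 2 | 1 | 1 | 1 |
| 4 | $A$ | 4 | in $[2,3]$ | 2 | 2 | 1 | 1 |
| 5 | $A$ | 5 | in $[3,4]$ | 3 | 2 | 2 | 1 |

A small example shows that the obstruction does not need a tiny minority. In one population, $1/11$ of consumers have click rates $(1,0)$ and the rest have $(0.45,0.55)$. In another, the two products are exchanged. The populations have equal first and second moments. Each has $W^*=11/13$, yet with two impressions no policy can secure more than $1/2$ in both.

The table reports worst cases. The three Yahoo preference vectors in Rombach et al. (Table W10) are linearly independent, so three impressions would identify them. Those data contain no user identifiers, however, and we report no empirical evaluation.

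## 7 Conclusion

Within the latent segment model, sensitive labels are not needed to learn a fair common allocation. Two linked impressions give every segment its fair share in the long run. With $2r$ impressions, the worst case factor lost relative to the egalitarian optimum is exactly $\min\{A,\lceil K/r\rceil\}$. A firm can therefore substitute short anonymous sessions for demographic data at a known cost.

Several limitations remain. First, Assumption 1 excludes fatigue and substitution within a session. Second, learning from co-clicks can be slow, and the bound in Theorem 3 is uninformative at the click rates and horizons studied by Rombach et al. Third, we do not give an efficient algorithm for general $m$ or the exact price for every odd $m$. Finally, the fair share guarantee implies a factor $K$ for the utilitarian and proportional power means, but their sharp prices are open.

# Web Appendix A: Proof of Theoretical Results

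## A.1 Proof of Lemma 1

For subspaces $E,F$ of real functions on a finite set, let $EF$ be the span of their pointwise products. Let $\operatorname{St}(E)=\{g:gE\subseteq E\}$. We use two results of Mirandola and Zémor (2015, Lemma 2.7 and Theorem 3.3). First, every subalgebra of functions on a finite set is spanned by indicators of disjoint sets. Second, for nonzero $E$ and $F$,

$$\dim EF\ge\dim E+\dim F-\dim\operatorname{St}(EF).\tag{1}$$

*Proof.* Let $V_j(Z)$ be the space of restrictions to $Z$ of polynomials of degree at most $j$. By hypothesis, restriction from $V_r(Y)$ to $V_r(X)$ is bijective. Hence $\dim V_r(Y)=h$.

The algebra $\operatorname{St}(V_r(Y))$ contains the constants, so it is spanned by the indicators of a partition $Y_1,\dots,Y_c$ of $Y$. It follows that $V_r(Y)=\bigoplus_iV_r(Y_i)$. Since $1\in V_r(Y)$, each indicator is a nonzero element of $V_r(Y)$ and cannot vanish on $X$. Thus every block meets $X$.

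A function stabilizing $V_r(Y_i)$, extended by zero, stabilizes $V_r(Y)$. It is therefore constant on $Y_i$. For $1\le j\le r$, a function stabilizing $V_j(Y_i)$ also stabilizes $V_r(Y_i)=V_j(Y_i)V_{r-j}(Y_i)$, so it too is constant. Since $\dim V_1(Y_i)=n_i+1$, inequality (1) gives

$$\dim V_j(Y_i)\ge\dim V_{j-1}(Y_i)+n_i .$$

Hence $\dim V_r(Y_i)\ge1+rn_i$. Summing over the blocks proves the lemma. □

## A.2 Proof of Lemma 2

*Proof.* Rescale so that $\|y\|_\infty=1$ for all $y\in Y$. Fix $x\ge0$. By linear programming duality, the least mass of $w\ge0$ such that $x+w$ covers $Y$ equals

$$\max\Big\{\sum_y\lambda_y\big(1-\langle x,y\rangle\big):\ \lambda\ge0,\ \sum_y\lambda_yy\le\mathbf 1\Big\}.\tag{2}$$

Choose a maximizer with the smallest support, say $y^1,\dots,y^l$ with weights $\lambda_1,\dots,\lambda_l$. These vectors are linearly independent. Otherwise we could move the weights in both directions along a linear relation. This preserves $\sum_i\lambda_iy^i$ and, by optimality, the objective. Moving until a weight vanishes would shrink the support.

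Choose $a_i$ with $y^i_{a_i}=1$. The constraint at $a_i$ gives $\lambda_i\le1$, so (2) is at most $l\le n+1$. This proves (a), on taking $x=0$. It also proves (b) when $l\le n$.

Suppose that $l=n+1$, so the $y^i$ form a basis of the span of $Y$. Put

$$q=\sum_i\lambda_iy^i,\qquad s=\sum_i\lambda_i-n,\qquad\delta_i=1-\lambda_i.$$

Then $\sum_i\delta_i=1-s$, and (2) equals $n+s-\langle x,q\rangle$. We must show that $\langle x,q\rangle\ge s$, and we may assume $s>0$.

Write $p=\sum_j\beta_j\lambda_jy^j$ and $B_{ij}=\lambda_jy^j_{a_i}\ge0$. The constraint at $a_i$ gives $\sum_{j\ne i}B_{ij}\le\delta_i$, and

$$p_{a_i}=(1-\delta_i)\beta_i+\sum_{j\ne i}B_{ij}\beta_j\in[0,1].$$

Let $\beta^+=\max_j\beta_j$, attained at $i$. It is positive because $p$ is nonnegative and nonzero. Let $\beta^-=\max\{0,-\min_j\beta_j\}$. Then

$$1\ge(1-\delta_i)\beta^+-\delta_i\beta^-.\tag{3}$$

If $\beta^-=0$, this gives $s\beta^+\le1$. Otherwise $\beta_{i'}=-\beta^-$ for some $i'\ne i$, and $p_{a_{i'}}\ge0$ gives

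$$(1-\delta_{i'})\beta^-\le\delta_{i'}\beta^+.$$

Since $\delta_i\le1-\delta_{i'}$, we obtain $\delta_i\beta^-\le\delta_{i'}\beta^+$. Substituting in (3) gives $1\ge(1-\delta_i-\delta_{i'})\beta^+\ge s\beta^+$.

In both cases $sp\le s\beta^+q\le q$ coordinatewise. Therefore $\langle x,q\rangle\ge s\langle x,p\rangle\ge s$. □

## A.3 Proof of Proposition 1

*Proof.* Vectors of bounded mass that cover a given set form a compact set. It therefore suffices to bound $\tau(Y)$ for finite $Y$ with $X\subseteq Y\subseteq Y_m(\mu)$. The vector $\mathbf 1$ gives $\tau(Y)\le A$.

Let $f$ be a polynomial of degree at most $r$ that vanishes on $X$. If $\mathcal M(\mu')=\mathcal M(\mu)$, then $\int f^2\,d\mu'=\int f^2\,d\mu=0$. Hence $f$ vanishes on $Y$. Taking $f$ linear shows that $Y\subseteq\operatorname{span}X$, so Lemma 2(a) gives $\tau(Y)\le K$.

Now apply Lemma 1, and let $x$ cover $X$ with mass $\tau(X)$. Block $Y_i$ contains a point of $X$ and has linear span of dimension at most $n_i+1$. Lemma 2(b) supplies $w_i\ge0$ of mass at most $n_i$ such that $x+w_i$ covers $Y_i$. The vector $x+\sum_iw_i$ covers $Y$, so

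$$\tau(Y)\le\tau(X)+\lfloor(h-1)/r\rfloor.$$

Since $h\le K$, this proves the claim unless $m=2r+1$ and $h=K$.

In that remaining case we show that $Y_m(\mu)=X$. The set $X$ has $K$ points, and there are polynomials $f_k$ of degree at most $r$ with $f_k(p_i)=\mathbb I\{i=k\}$. Let $\mathcal M(\mu')=\mathcal M(\mu)$. The $f_k$ are orthogonal and nonzero in $L^2(\mu')$, which has dimension at most $K$. They therefore form a basis. For all $a,i,k$, matching moments up to order $2r+1$ gives

$$\int(y_a-p_{ka})f_k(y)f_i(y)\,d\mu'(y)=0.$$

Thus $(y_a-p_{ka})f_k(y)=0$ on the support of $\mu'$. Any support point with $f_k(y)\neq0$ must equal $p_k$. The support of $\mu'$ consequently contains $X$, and it has at most $K$ points, so it equals $X$. □

## A.4 Proof of Theorem 1

*Proof.* Parametrize $\mathcal I_\sigma$ by lists of at most $K$ shares and click vectors, allowing repeated vectors. This is a finite union of compact semialgebraic sets. On each of them $\mathcal M$, $W$, $W^*$ and $G$ are continuous and semialgebraic. Define

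$$H_\sigma(\mu,\eta)=\max_\psi\ \min\big\{W(\psi;\mu'):\mu'\in\mathcal I_\sigma,\ \|\mathcal M(\mu')-\mathcal M(\mu)\|_\infty\le\eta\big\},$$

$$g_\sigma(\eta)=\sup_{\mu\in\mathcal I_\sigma}\big(G(\mu)-H_\sigma(\mu,\eta)\big)^+.$$

**Step 1: $g_\sigma(\eta)\to0$ as $\eta\to0$.** Suppose not. Then there are $\epsilon>0$, $\eta_i\to0$ and $\mu_i\to\mu$ in $\mathcal I_\sigma$ with $H_\sigma(\mu_i,\eta_i)\le G(\mu_i)-\epsilon$. By Proposition 1, some $\psi$ satisfies $W(\psi;\mu')\ge G(\mu)$ whenever $\mathcal M(\mu')=\mathcal M(\mu)$.

For this $\psi$, there are $\mu_i'\in\mathcal I_\sigma$ with moments within $\eta_i$ of those of $\mu_i$ and with $W(\psi;\mu_i')\le G(\mu_i)-\epsilon$. A subsequential limit $\mu'$ has $\mathcal M(\mu')=\mathcal M(\mu)$ and $W(\psi;\mu')\le G(\mu)-\epsilon$. This is a contradiction.

**Step 2: Estimation.** Each entry of $\widehat{\mathcal M}_n$ is an unbiased average of $n$ independent variables in $[0,A^m]$. By Hoeffding's inequality, the event $\|\widehat{\mathcal M}_n-\mathcal M(\mu)\|_\infty\le n^{-1/3}$ fails with probability at most

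$$\rho_n=2mA^m\exp(-2n^{1/3}/A^{2m}).$$

Suppose that this event holds and $\mu\in\mathcal I_{\sigma_n}$. The set of instances used by the policy then contains $\mu$, and all its members have moments within $2n^{-1/3}$ of $\mathcal M(\mu)$. Hence $W(\psi_t;\mu)\ge H_{\sigma_n}(\mu,2n^{-1/3})$. For nonsquare $t$, $n=\lfloor\sqrt t\rfloor$ and $\mu\in\mathcal I_{\sigma_n}$, we conclude that

$$\mathbb E\big(G(\mu)-W(\psi_t;\mu)\big)^+\le g_{\sigma_n}(2n^{-1/3})+\rho_n.\tag{4}$$

**Step 3: Choice of floors.** By Step 1, we can let $\sigma_n\downarrow0$ slowly enough that $g_{\sigma_n}(2n^{-1/3})\to0$. Every instance lies in $\mathcal I_{\sigma_n}$ for all large $n$, and there are at most $\sqrt T$ exploration periods. Thus (4) proves the first claim.

For fixed $\sigma$, the function $g_\sigma$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to 0 at $0^+$ is $O(\eta^b)$ for some $b>0$ (the growth dichotomy; see van den Dries and Miller 1996). Summing (4) proves the second claim. □

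## A.5 Proof of Theorem 2

*Proof.* **Upper bounds.** The uniform allocation gives $\Gamma_m\le A$. For $m\ge2$, Theorem 1 and $W^*\le1$ give $\Gamma_m\le1+D_m$. This equals $\lceil K/r\rceil$ for $m=2r$ and $\lceil(K-1)/r\rceil$ for $m=2r+1$.

**A criterion for lower bounds.** Let $2\le d\le A$. Suppose that for every $\epsilon>0$ there are instances $\mu_1,\dots,\mu_d$ with the following properties:

- Their moments agree up to order $m$.
- The unit vector $e_j$ is an atom of $\mu_j$.
- Every other atom $p$ of $\mu_j$ has $p_j\ge(1-\epsilon)\|p\|_\infty$.

Then $W^*(\mu_j)\ge1-\epsilon$, by featuring product $j$, while $W(\psi;\mu_j)\le\psi_j$. Under any policy, $\psi_t$ has the same law in all $d$ instances. Their expected welfares therefore sum to at most 1 in every period. A ratio $\alpha$ requires $d(1-\epsilon)/\alpha\le1$, so $\Gamma_m\ge d$.

We construct such families in $[0,1]^d$ and give all other products click rate 0. Throughout, $\delta>0$ is small relative to $\epsilon$. Cases with $d\le1$ need no proof.

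**Case $m=1$.** Take $d=A$. Let $\mu_j$ put mass $\delta$ on $e_j$ and mass $1-\delta$ on $(\tfrac12\mathbf 1-\delta e_j)/(1-\delta)$. Every $\mu_j$ has mean $\tfrac12\mathbf 1$, and the criterion applies.

**Case $m=2r$.** Take $d=\min\{A,\lceil K/r\rceil\}$ and $n=r(d-1)+1\le K$. For $a=1,\dots,d$, define

$$\ell_a(\theta)=\prod_{b\in\{1,\dots,d\}\setminus\{a\}}\Big(1-\frac\theta b\Big),\qquad\Lambda(\theta)=\sum_a\ell_a(\theta),\qquad p(\theta)=\frac{\ell(\theta)}{\Lambda(\theta)}.$$

Then $\Lambda(j)=\ell_j(j)\ne0$ and $p(j)=e_j$ for $j=1,\dots,d$. Also, $p(\theta)\to\mathbf 1/d$ as $\theta\to0$.

Fix $j$. Let $Q$ be the orthogonal polynomial of degree $n-1$ for the positive weight $j-\theta$ on $[-\delta,\delta]$. Its zeros $\theta_1,\dots,\theta_{n-1}$ are distinct and lie in $(-\delta,\delta)$. Put $\theta_n=j$, and let $c_1,\dots,c_n$ be the weights of the interpolatory quadrature rule on these nodes.

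Every polynomial $F$ of degree at most $2n-2$ can be written as $(j-\theta)QF_1+F_2$, with $\deg F_1\le n-2$ and $\deg F_2\le n-1$. The first term vanishes at the nodes and integrates to zero. Hence

$$\sum_{i=1}^nc_iF(\theta_i)=\int_{-\delta}^{\delta}F(\theta)\,d\theta.\tag{5}$$

Applying (5) to the squares of the Lagrange basis polynomials shows that every $c_i$ is positive.

Let $\mu_j$ put mass proportional to $c_i\Lambda(\theta_i)^{2r}>0$ on $p(\theta_i)$. For any monomial $f$ of degree at most $2r$, the function $f(p(\theta))\Lambda(\theta)^{2r}$ is a polynomial of degree at most $2r(d-1)=2n-2$. By (5),

$$\int f\,d\mu_j=\frac{\int_{-\delta}^\delta f(p(\theta))\Lambda(\theta)^{2r}\,d\theta}{\int_{-\delta}^\delta\Lambda(\theta)^{2r}\,d\theta},$$

which does not depend on $j$. One atom of $\mu_j$ is $e_j$, and the others are arbitrarily close to $\mathbf 1/d$. The criterion gives $\Gamma_{2r}\ge d$.

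**Case $m=2r+1$.** Take $d=\min\{A,\lfloor(K-3)/r\rfloor\}$. Choose $t_0<t_1=0<t_2<\dots<t_{2r+1}$ in $[-\delta,\delta]$, and set $t_{2r+2}=1$. The divided difference weights

$$c_l=\prod_{l'\ne l}(t_l-t_{l'})^{-1}$$

annihilate all polynomials of degree at most $2r+1$. They are positive for even $l$ and negative for odd $l$. Thus the measures

$$\nu^+=\sum_{l\text{ even}}c_l\delta_{t_l},\qquad\nu^-=\sum_{l\text{ odd}}|c_l|\delta_{t_l}$$

have equal moments of orders $0,\dots,2r+1$. They have $r+2$ and $r+1$ atoms, respectively.

Let $\nu_i^\pm$ be the image of $\nu^\pm$ under $t\mapsto\tfrac12\mathbf 1+t(e_i-\tfrac12\mathbf 1)$. Let $\mu_j$ be proportional to $\nu_j^++\sum_{i\ne j}\nu_i^-$. Up to order $2r+1$, its moments are those of the normalized measure $\sum_i\nu_i^-$, independently of $j$.

The measures $\nu_i^-$ share the atom $\tfrac12\mathbf 1$. Hence $\mu_j$ has at most $(r+2)+(d-1)r+1=dr+3\le K$ atoms. One is $e_j$, and the others are close to $\tfrac12\mathbf 1$. The criterion gives $\Gamma_{2r+1}\ge d$.

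**Item 4.** A policy can ignore impressions, so $\Gamma_m$ is nonincreasing in $m$. Items 2 and 3 give $\Gamma_{2K-2}=2$ and $\Gamma_{2K-1}=1$.

Finally, replacing every atom $p$ by $\xi\mathbf 1+(1-2\xi)p$ preserves equality of moments and changes utilities by $o(1)$ as $\xi\downarrow0$. The lower bounds therefore also hold with all click rates in $(0,1)$. □

## A.6 Proof of Theorem 3

*Proof.* Let $M=\mathbb E_\mu[pp^\top]$, which has rank at most $K$. For a group with share $\pi$ and average $\bar p$, Jensen's inequality gives

$$M\succeq\pi\,\bar p\bar p^\top.\tag{6}$$

We may assume that a $\kappa$-visible group exists. Define $\Phi(S)=\det(M_S/\omega)$, with $\Phi(\varnothing)=1$, and let $\Phi^*=\max_{|S|\le K}\Phi(S)$. By (6), some diagonal entry of $M$ is at least $\kappa\ge\omega$. Thus $\Phi^*\geq 1$ is attained at a nonempty set.

**Step 1: Confidence.** Products are drawn independently of the arriving consumer. Successive double-click indicators for the pair $\{a,b\}$ are therefore independent Bernoulli variables with mean $M_{ab}$. Apply Hoeffding's inequality and a union bound over pairs and sample counts. With probability at least $1-2A^2Te^{-2L}=1-1/(2T)$,

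$$|\widehat M_{ab}-M_{ab}|\le\sqrt{L/\max\{1,N_{ab}\}}$$

for all pairs and periods. The case $N_{ab}=0$ holds because $L\ge1$. On this event, bounding the operator norm by the Frobenius norm gives, for every $S$,

$$M_S\preceq\widehat M_S+\varepsilon(S)I\preceq M_S+2\varepsilon(S)I.\tag{7}$$

Steps 2 and 3 take place on this event.

**Step 2: The chosen set has nearly maximal volume.** Write $S=S_t$, $\varepsilon=\varepsilon(S_t)$ and $u=2K\varepsilon/\omega$. Suppose first that $u<1/2$. By (7), the choice of $S$, and expansion in principal minors,

$$\Phi^*\le\overline\Phi(S)\le\sum_{S'\subseteq S}\Big(\frac{2\varepsilon}\omega\Big)^{|S\setminus S'|}\Phi(S')\le\Phi(S)+(e^u-1)\Phi^*.$$

Hence $\Phi(S)\ge(1-2u)\Phi^*>0$.

**Step 3: Near maximal volume implies a fair share.** Choose $z_1,\dots,z_A\in\mathbb R^K$ with Gram matrix $M$. The vectors $z_a$, $a\in S$, are linearly independent. Fix a $\kappa$-visible group and let $b$ be its best product. Write

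$$z_b=\sum_{a\in S}c_az_a+v,\qquad v\perp\operatorname{span}\{z_a:a\in S\}.$$

If $b\in S$, then $v=0$ and the coefficients are 0 or 1. If $b\notin S$, exchanging $a$ for $b$ multiplies the Gram determinant by at least $c_a^2$. In both cases, Step 2 gives $c_a^2\le1/(1-2u)$.

If $|S|=K$, then $v=0$. If $|S|<K$ and $b\notin S$, adding $b$ multiplies $\Phi$ by $\|v\|_2^2/\omega$, so $\|v\|_2^2\le\omega/(1-2u)$.

Evaluating (6) at $e_b-\sum_{a\in S}c_ae_a$ gives

$$\Big|\bar p_b-\sum_{a\in S}c_a\bar p_a\Big|\le\frac{\|v\|_2}{\sqrt\pi}.$$

Visibility gives $\sqrt{\omega/\pi}\le\bar p_b/K$. Since $\bar p\ge0$, it follows that

$$\sqrt{1-2u}\;\bar p_b\le\sum_{a\in S}\bar p_a+\mathbb I\{|S|<K\}\frac{\bar p_b}K.$$

Dividing by $\bar p_b$ yields

$$|S|\,U(\psi_t;\bar p)\ge1-2u-\frac{\mathbb I\{|S|<K\}}K.$$

For $|S|=K$ this gives $U\ge1/K-2u/K$. For $|S|\le K-1$ it gives $U\ge1/K-2u/(K-1)$. In either case the shortfall from $1/K$ is at most $4u/K=8\varepsilon/\omega$. If $u\ge1/2$, the same bound holds because the shortfall never exceeds $1/K$.

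**Step 4: Summation.** Let $a_t,b_t$ be the products shown in period $t$. They are independent and uniform on $S_t$, so

$$\varepsilon(S_t)^2\le K^2L\;\mathbb E\Big[\frac1{\max\{1,N_{a_tb_t}\}}\ \Big|\ \text{past}\Big].$$

On every sample path,

$$\sum_t\frac1{\max\{1,N_{a_tb_t}\}}\le A^2(2+\log T)\le2A^2L.$$

The Cauchy–Schwarz inequality gives $\mathbb E\sum_t\varepsilon(S_t)\le KAL\sqrt{2T}$. The failure event in Step 1 contributes at most 1 to the regret. Therefore

$$R_T\le\frac{8KAL\sqrt{2T}}{\omega}+1\le\frac{12K^3AL\sqrt T}\kappa+1.$$

**Lower bound.** Take two segments of equal share and put $\zeta=1/(4\sqrt T)$. Segment 1 has click rates $\tfrac12(1,0,0)$. Segment 2 has $\tfrac12(0,1,1-\zeta)$ under $\mu_+$ and $\tfrac12(0,1-\zeta,1)$ under $\mu_-$. Both segments are $1/8$-visible.

The shortfalls $f_\pm(\psi)=1/2-W(\psi;\mu_\pm)$ are nonnegative and satisfy

$$f_+(\psi)+f_-(\psi)\ge1-\min\{2\psi_1,\ (2-\zeta)(1-\psi_1)\}\ge\zeta/4.$$

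Even with labels, each impression contributes at most $2\zeta^2$ to the Kullback–Leibler divergence between the two histories. The total is at most $4T\zeta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence

$$\mathbb E_{\mu_+}f_+(\psi_t)+\mathbb E_{\mu_-}f_-(\psi_t)\ge\zeta/8$$

in every period. One of the two instances therefore has $R_T\ge T\zeta/16=\sqrt T/64$. □
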